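\documentclass{elsarticle}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\proj}{proj}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{frontmatter}
\title{Optimal Growth and Global Convergence for the Clique-Promoting
Persistence Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Persistent homology can steer a learned edge weighting towards a union of
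cliques. De Jong van Lier, Kaji and Kim introduced a score for this purpose,
proved that its local minimisers on the complete graph $K_N$ are cluster
graphs, and bounded its growth near them. We strengthen their theorem in
three ways. We characterise the local minimisers over an arbitrary matroid,
which covers all host graphs and complexes of every dimension. We replace
the growth bound by the optimal one and, on $K_N$, compute the exact barrier
around each minimiser. Finally, we make the theorem global. Every non-empty
graph is a stationary point of the score, yet the subgradient flow stops at
a cluster graph from almost every start. After a single random shift of the
initial weights, it does so in time $O(\log N)$. For the balanced score, the
projected subgradient method has the same property, with $O(N^2\log N)$
iterations. The admissible constant step sizes are those up to
$1/(2\lfloor N^2/4\rfloor-2)$, and this threshold is exact for $N\geq6$. A
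version with gradient errors applies to the full factorisation objective
under strong regularisation.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A regulariser expresses a preference for some structures over others. When
it is non-convex, that preference is usually justified by describing its
local minimisers. Such a description leaves two questions open. It does not
say how firmly a minimiser is held in place, and it does not say whether a
first-order method will reach one. The second question is delicate for
nonsmooth functions, where a saddle can attract a set of initial points of
positive measure \cite{DD}.

We answer both questions for the clique-promoting score $\CP_\alpha$, the
graph regulariser in the Top-NMF model of de Jong van Lier, Kaji and Kim
\cite{source}. The score rewards long bars in dimensions zero and one of an
edge filtration, with relative weight $\alpha>0$. Their main theorem
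\cite[Thm.~5.4]{source} concerns weightings of the edge set $E$ of $K_N$
whose largest entry is one. It states that the local minimisers are the
indicators of single edges and of disjoint unions of cliques with at least
three vertices each. It also states that, at each minimiser $v$,
\begin{equation}
\CP_\alpha(v+w)-\CP_\alpha(v)\geq
2\min\{1,\alpha\}\,t-|E|\max\{1,\alpha\}\,t^2
\label{eq:old}
\end{equation}
for feasible perturbations with $t=\|w\|_\infty<1/2$. Their convergence
analysis gives stationarity of accumulation points. These two results do not
combine to produce cliques, because the indicator of \emph{every} non-empty
graph is stationary.

We first sharpen the local theory. Over any matroid, the minimisers are the
indicators of cyclic flats, up to an exception caused by the normalisation.
We determine the least possible value of the left-hand side of
\eqref{eq:old} for every minimiser and every $t\leq1/2$
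(Theorem~\ref{thm:local}). On $K_N$ we express it through the clique sizes,
and we find how far the score must rise on a path to another minimiser
(Theorem~\ref{thm:complete}). For $\alpha=1$ and a disconnected cluster
graph, this barrier is exactly $1/(s_1s_2)$, where $s_1,s_2$ are the two
largest component sizes.

We then show that descent finds cliques. On any segment of initial points
obtained by shifting all free weights equally, at most $N-1$ points fail to
reach a cluster graph in finite time. The measure of the points that are
still moving decays exponentially, at a rate independent of $N$ in
continuous time. This holds for the subgradient flow with any $\alpha$
(Theorem~\ref{thm:flow}). It holds for the projected subgradient method with
$\alpha=1$, the value used in the experiments of \cite{source}, under a
sharp step-size condition (Theorem~\ref{thm:discrete}). For general $\alpha$,
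and in the presence of a reconstruction term, we bound the failure
probability explicitly (Theorem~\ref{thm:robust} and
Corollary~\ref{cor:nmf}).

\paragraph{Organisation}
Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:setup} defines the score over a matroid. The local results
are stated in Section~\ref{sec:landscape} and the global ones in
Section~\ref{sec:opt}. Appendix~\ref{sec:proofs} contains the proofs.

\section{Related Work}
\label{sec:related}

\paragraph{Persistence scores and matroids}
The closest work is \cite{source}. The score, its spanning-tree and
Betti-number representations, and the concavity argument excluding
fractional minimisers all come from there. In higher dimensions, spanning
acycles take the place of spanning trees in the description of birth and
death times \cite{HS,STY}. We use standard matroid theory \cite{Oxley} and
the level-set calculus of Lov\'asz extensions \cite{Bach}. See \cite{BdM}
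for cyclic flats and \cite{DM} for uniformly dense matroids. Our lower bound
on barriers adapts the classical passage from isoperimetric to Sobolev
inequalities \cite{Mazya}.

\paragraph{Saddle avoidance in nonsmooth optimisation}
General results for tame functions \cite{DDKL} and for persistence losses
\cite{CCGIKU} give stationarity of limit points. Randomly initialised
proximal methods avoid active strict saddles \cite{DD}, as do subgradient
methods with noise added at each step \cite{BHS,DDJ}. These results need
negative curvature along a smooth manifold through the saddle. At a vertex
of the cube all feasible directions are one-sided, so there is no such
manifold. Our arguments use no local analysis of saddles, and they randomise
only one scalar at initialisation.

\paragraph{Monotone dynamics}
The idea of proving generic convergence by following ordered families of
initial points belongs to the theory of strongly monotone semiflows
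\cite{Hirsch,EHS}. Comparison principles have also been proved for the
double-obstacle Allen--Cahn flow on graphs \cite{BvG}. We borrow both ideas.
Our flow is not strongly monotone, since distinct orbits merge, and the
explicit iteration does not preserve order. We therefore lift both to
unconstrained systems in which shifted orbits separate exponentially.

\section{Matroid Viewpoint and Problem Setup}
\label{sec:setup}

Let $M$ be a matroid on a set $E$ of $m\geq2$ elements, with rank function
$\rho$ and nullity $\nu(S):=|S|-\rho(S)$. A set $F$ is a \emph{flat} if it
spans no element outside $F$. A \emph{coloop of $F$} is an element of $F$
lying in no circuit contained in $F$, and $F$ is \emph{cyclic} if it has no
coloop. A \emph{cocircuit} is the complement of a maximal proper flat. For
the cycle matroid of $K_N$, the flats are the \emph{cluster graphs}, that
is, the disjoint unions of cliques. The cyclic flats are those with no
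two-vertex component.

For $y\in\R^E$, put $E_\tau(y):=\{e:y(e)\geq\tau\}$. Let $\cB(y)$ be the set
of bases of maximum $y$-weight, and $P(y)$ the convex hull of their
indicators. By the greedy algorithm \cite[\S1.8]{Oxley}, a basis $B$
satisfies
\begin{equation}
B\in\cB(y)\iff |B\cap E_\tau(y)|=\rho(E_\tau(y))\text{ for all }\tau\in\R.
\label{eq:greedy}
\end{equation}
Fix $\alpha>0$, and define the score $f=\CP_\alpha$ by
\[
f(v):=\max_{B\text{ a basis}}q_B(v),\qquad
q_B(v):=-\sum_{e\in B}(1-v(e))^2-\alpha\sum_{e\notin B}v(e)^2 .
\]
Its domain $\cD$ is either the cube $\cC:=[0,1]^E$ or the normalised set
$\cA:=\{v\in\cC:\|v\|_\infty=1\}$. For $K_N$ and $\cD=\cA$, this is the
setting of \cite{source}, by Proposition~5.1 of that paper.

The definition has the same topological meaning in every dimension. Let $E$
be the set of $k$-cells of a finite $k$-dimensional complex, and $M$ the
column matroid of its top boundary matrix over a field. Let all lower cells
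enter a descending filtration at one, and let $e$ enter at $v(e)$. For
$B\in\cB(v)$, the finite bars in dimension $k-1$ are $(1,v(e))$ with
$e\in B$. The bars in dimension $k$, truncated at zero, are $(v(e),0)$ with
$e\notin B$; compare \cite{STY}. Here $F$ is a cyclic flat when each of its
cells lies on a $k$-cycle in $F$, and $F$ contains every cell whose boundary
already bounds in $F$.

Throughout, we write
\[
\kappa_0:=2\min\{1,\alpha\},\qquad \kappa_1:=2\max\{1,\alpha\},\qquad
p:=\kappa_0/\kappa_1,\qquad \omega(\tau):=2(1-\tau+\alpha\tau).
\]
Thus $\kappa_0\leq\omega\leq\kappa_1$ on $[0,1]$. For $v\in\cC$, direct
integration gives
\[
q_B(v)=-\rho(E)+\int_0^1
\bigl(\omega(\tau)|B\cap E_\tau(v)|-2\alpha\tau|E_\tau(v)|\bigr)\,d\tau .
\]
By \eqref{eq:greedy}, the maximum defining $f$ is attained exactly on
$\cB(v)$. Hence
\begin{equation}
f(v)=-\rho(E)+2\int_0^1\phi_\tau(E_\tau(v))\,d\tau,\qquad
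\phi_\tau:=(1-\tau)\rho-\alpha\tau\nu,
\label{eq:integral}
\end{equation}
and the Clarke subdifferential is
\begin{equation}
\partial f(v)=\bigl\{\bigl(\omega(v(e))b(e)-2\alpha v(e)\bigr)_{e\in E}:
b\in P(v)\bigr\}.
\label{eq:subdiff}
\end{equation}
Each $G\in\partial f(v)$ has $\|G\|_\infty\leq\kappa_1$. It is non-positive
where $v=1$ and non-negative where $v=0$. Since
$f+\frac{\kappa_1}2\|\cdot\|_2^2$ is convex,
\begin{equation}
\langle G-G',v-v'\rangle\geq-\kappa_1\|v-v'\|_2^2
\qquad\bigl(G\in\partial f(v),\ G'\in\partial f(v')\bigr).
\label{eq:hypo}
\end{equation}

\section{The Landscape of the Score}
\label{sec:landscape}

We describe the local minimisers and their neighbourhoods for a general
matroid, specialise to complete graphs, and then list all stationary points.

\subsection{Local minimisers and optimal growth}

Fix $\one_F\in\cD$. A \emph{move} is a non-empty set $S\subseteq E$, which
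must not contain all of $F$ when $\cD=\cA$. It represents raising the
weights on $S\setminus F$ and lowering those on $S\cap F$. For any
$S\subseteq E$, define
\begin{align*}
L(S)&:=\rho(F\cup S)-\rho(F)+\alpha\bigl(\nu(F)-\nu(F\setminus S)\bigr),\\
Q(S)&:=\rho(F\cup S)-\rho(F\setminus S)
 +\alpha\bigl(\nu(F\cup S)-\nu(F\setminus S)\bigr).
\end{align*}
Both functions are non-decreasing in $S$. Moreover, $0\leq L\leq Q$ and
$\kappa_0|S|\leq2Q(S)\leq\kappa_1|S|$. Set
\[
\Gamma_F(t):=\min_{S\text{ a move}}\bigl\{2tL(S)-t^2Q(S)\bigr\}.
\]

\begin{theorem}
\label{thm:local}
Let $M$ be any matroid and let $\alpha>0$.
\begin{enumerate}[label=(\roman*)]
\item The local minimisers of $f$ on $\cC$ are the indicators of the cyclic
flats. Those on $\cA$ are the indicators of the non-empty cyclic flats and
of the one-element flats. All of them are strict.
\item If $\one_F$ and $\one_F+w$ lie in $\cD$ and
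$t=\|w\|_\infty\in(0,1)$, then
\[
f(\one_F+w)-f(\one_F)\geq\Gamma_F(t).
\]
For every $\one_F\in\cD$ and every $t\in(0,1/2]$, some such $w$ attains
equality.
\end{enumerate}
\end{theorem}

At a local minimiser, every move has $2L(S)\geq\kappa_0$ and
$2Q(S)\leq\kappa_1m$. The theorem therefore contains
\cite[Thm.~5.4]{source}, including the estimate \eqref{eq:old}.

\subsection{Growth and barriers on complete graphs}

Let $M$ be the cycle matroid of $K_N$ with $N\geq3$, and let $\one_F$ be a
local minimiser on $\cA$. Let $s_1\geq\dots\geq s_c$ be its component sizes,
counting isolated vertices, and let $c'$ be the number of sizes that are at
least three. Put
\[
m_k:=\sum_{1\leq i<j\leq k}s_is_j,\qquad
n(s,j):=\binom{s-1}2-\binom{s-1-j}2 .
\]
The \emph{barrier} $\Delta(F)$ is the infimum, over paths in $\cA$ from
$\one_F$ to a different local minimiser, of the maximum of $f-f(\one_F)$
along the path.

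\begin{theorem}
\label{thm:complete}
In this setting the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $0<t<1$, write $a:=2t-t^2$ and
\[
\mu_k:=(k-1)a-\alpha(m_k-k+1)t^2,\qquad
\delta_i:=\alpha a\binom{s_i-1}2-(s_i-1)t^2 .
\]
If $F$ is a single edge, then $\Gamma_F(t)=\min_{2\leq k\leq c}\mu_k$.
Otherwise,
\[
\Gamma_F(t)=\min\Bigl\{\alpha a,\
\min_{(k,J)\neq(1,\varnothing)}
\Bigl(\mu_k+\sum_{i\in J}\delta_i+t^2\one\{|J|=c'\}\Bigr)\Bigr\},
\]
where $1\leq k\leq c$ and $J\subseteq\{1,\dots,c'\}$.
\item The barrier $\Delta(F)$ is the least of the numbers
\[
\frac1{1+\alpha(s_1s_2-1)}
\qquad\text{and}\qquad
\frac{\alpha^2n(s_i,j)^2}{j+\alpha n(s_i,j)}
\quad(1\leq i\leq c',\ 1\leq j\leq s_i-1).
\]
The first is omitted if $c=1$, and $j=s_i-1$ is omitted if $c'=1$. When
$\alpha\geq1$ and $c\geq2$, the first number is the least.
\end{enumerate}
\end{theorem}

\begin{example}
Let $\alpha=1$, $N\geq6$ and $0<t\leq1/2$. The bound \eqref{eq:old} is
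positive only for $t<4/(N(N-1))$. For the full clique, the true growth is
$\Gamma_F(t)=2t-t^2$, independently of $N$. For a triangle,
$m_k=(k-1)(k+4)/2$, so $\Gamma_F(t)>0$ exactly when $t<4/(N+2)$. The barrier
is $1/3$ for a triangle, but only $4/N^2$ for two cliques of size $N/2$.
\end{example}

\subsection{Stationary points}

Call $v\in\cD$ \emph{stationary} if $0\in\partial f(v)+N_\cD(v)$, where
$N_\cD$ is the Clarke normal cone. The \emph{layer} of $v$ at one of its
values $\tau$ is the minor obtained by restricting $M$ to $E_\tau(v)$ and
contracting $\{v>\tau\}$. Write $\rho_\tau$ and $\nu_\tau$ for its rank and
nullity. A matroid is \emph{uniformly dense} if its base polytope contains a
constant vector. Equivalently, no subset has a larger ratio of size to rank
than the ground set \cite[Thm.~1.1]{DM}.

\begin{proposition}
\label{prop:stationary}
A point $v\in\cD$ is stationary if and only if, for each value
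$\tau\in(0,1)$ of $v$, the layer at $\tau$ is uniformly dense and
$\tau=\rho_\tau/(\rho_\tau+\alpha\nu_\tau)$. In particular, every binary
point of $\cD$ is stationary.
\end{proposition}

On $K_N$ there are thus at least $2^{\binom N2}-1$ stationary points. At
most $N^N$ of them are local minimisers.

\section{Optimisation of the Score}
\label{sec:opt}

We study the projected flow
\begin{equation}
\dot v(t)\in-\partial f(v(t))-N_\cC(v(t)),\qquad v(t)\in\cC,
\label{eq:flow}
\end{equation}
whose solutions are absolutely continuous and satisfy the inclusion almost
everywhere. We also study the iteration
\begin{equation}
v_{k+1}=\proj_\cD\bigl(v_k-\eta_k(G_k+\xi_k)\bigr),\qquad
G_k\in\partial f(v_k),
\label{eq:iteration}
\end{equation}
with steps $\eta_k>0$ and errors $\xi_k$. Projection onto $\cC$ is clipping.
Projection onto $\cA$ also sets a largest coordinate of its argument to one,
as in \cite[\S6.2]{source}.

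\subsection{Finite termination of the flow}

Almost every point of $\cA$ has exactly one unit coordinate. Accordingly,
let $E_0=\{e_0\}$ be any singleton if $\cD=\cA$, and let $E_0=\varnothing$
if $\cD=\cC$. A \emph{starting segment} is a family
\[
v^x=v^\circ+x\one_{E\setminus E_0},\qquad x\in I,
\]
where $I$ is an open interval, $v^x=1$ on $E_0$, and $0<v^x<1$ elsewhere. No
genericity is required of $v^\circ$.

Call $\one_F$ \emph{terminal} if $F\supseteq E_0$ is a flat all of whose
coloops lie in $E_0$. Equivalently, $F\setminus E_0$ is a cyclic flat of
$M/E_0$. By \eqref{eq:integral} and Theorem~\ref{thm:local}, these are the
local minimisers on the face of $\cC$ where $v=1$ on $E_0$. On $K_N$ they
are cluster graphs in which only $e_0$ can form a two-vertex component.

\begin{theorem}
\label{thm:flow}
For every matroid and every $\alpha>0$, the flow \eqref{eq:flow} has a
unique solution from each point of $\cC$, and it preserves $\cA$. On every
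starting segment the following hold.
\begin{enumerate}[label=(\roman*)]
\item Given $T\geq0$, the solution from $v^x$ rests at a terminal point from
time $T$ onwards, except for $x$ in a set of measure at most
$(m/p)e^{-\kappa_0T}$.
\item For all but at most $\rho(E)$ values of $x$, the solution comes to
rest at a terminal point in finite time.
\end{enumerate}
\end{theorem}

By Fubini's theorem, almost every point of $\cC$, and almost every point of
each facet of $\cA$, reaches a terminal point. The exception allowed for
$e_0$ is necessary, as Example~\ref{ex:pinned} shows.

\subsection{A sharp step-size condition}

Let $\ell$ be the largest size of a circuit or cocircuit of $M$. For $K_N$
with $N\geq4$, we have $\ell=\lfloor N^2/4\rfloor$. The \emph{greedy
iteration} is \eqref{eq:iteration} with $\xi_k=0$ and
$G_k=\nabla q_{B_k}(v_k)$. Here $B_k$ is found by the greedy (Kruskal)
algorithm, with ties broken by a fixed ordering of $E$.

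\begin{theorem}
\label{thm:discrete}
Let $\alpha=1$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $2(\ell-1)\eta_k\leq1$ for all $k$. On every starting
segment, the greedy iteration rests at a terminal point from step $k$
onwards, except for $x$ in a set of measure at most
\[
m\prod_{j<k}(1+2\eta_j)^{-1}.
\]
If $\sum_k\eta_k=\infty$, it comes to rest at a terminal point after
finitely many steps for all but at most $\rho(E)$ values of $x$.
\item On $K_N$ with $N\geq6$, take any constant step $\eta$ with
$2(\ell-1)\eta>1$. Then there is a non-empty relatively open set of starts
in $\cD$ from which no accumulation point of the greedy iteration has a
cluster graph as its support.
\end{enumerate}
\end{theorem}

For $K_N$, take $\eta=1/(2\ell-2)$ and draw $x$ uniformly from $I$. Since
$1+2\eta\geq e^{1/\ell}$, the iteration stops at a cluster graph within
$\lceil\ell\log(m/(\delta|I|))\rceil$ steps with probability at least
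$1-\delta$.

\subsection{Gradient errors and the factorisation objective}

The next result allows any $\alpha$, any choice of subgradients, and errors
that may depend on the whole trajectory.

\begin{theorem}
\label{thm:robust}
Fix $\alpha>0$, $\varepsilon\geq0$, $\sigma>0$ and a starting segment.
Outside a set of parameters $x$ of measure at most
\[
\beta(\varepsilon,\sigma):=\frac mp
\left[\frac{32m}p\Bigl(\frac\varepsilon{\kappa_1}+\kappa_1\sigma\Bigr)\right]^p,
\]
the flow from $v^x$ stops at a terminal point $\one_F$ with the following
property. Every sequence \eqref{eq:iteration} with $v_0=v^x$,
\[
\|\xi_k\|_\infty\leq\varepsilon,\qquad \sum_k\eta_k=\infty,\qquad
\sum_k\eta_k^2\leq\sigma^2,
\]
satisfies $v_k(e)\to\one_F(e)$ for each $e\in E$ that is not a coloop of
$F$. In particular, the support of every accumulation point is a flat.
\end{theorem}

For $\alpha=1$ the bound is linear in $\varepsilon$, and this order is
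optimal. Indeed, on $\cC$ the constant error
$\xi_k=\varepsilon(\one_E-2\one_S)$ drives every start with
$\|v_0-\one_S\|_\infty<\varepsilon/\kappa_1$ to $\one_S$, for any set $S$.
This is immediate from \eqref{eq:subdiff}.

For non-negative data $X$ with rows $X_i\in\R^E$, Top-NMF minimises
$\|X-WV\|_F^2+\lambda\sum_{j=1}^rf(V_j)$ over $W\geq0$ and rows
$V_j\in\cA$. The algorithm of \cite[\S6.2]{source} takes simultaneous
projected subgradient steps in $W$ and $V$.

\begin{corollary}
\label{cor:nmf}
Run this algorithm from a fixed $W^{(0)}\geq0$ with steps $\eta_k/\lambda$,
where $\sum_k\eta_k=\infty$, $\sum_k\eta_k^2\leq\sigma^2$ and
$2m\sigma\leq\lambda$. Draw each initial row of $V$ uniformly from a
starting segment with $|I|\geq\iota>0$. Set
\[
U_i:=\max\Bigl\{\|X_i\|_2,\ \max_jW^{(0)}_{ij}\Bigr\},\qquad
\varepsilon:=\frac{2r}\lambda\sum_iU_i^2 .
\]
Then the iterates are bounded. With probability at least
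$1-r\beta(\varepsilon,\sigma)/\iota$, at every accumulation point the
support of each row of $V$ is a flat, hence a cluster graph in the case of
$K_N$.
\end{corollary}

\section{Conclusion}

The preference of $\CP_\alpha$ for cliques is a case of a general preference
for cyclic flats. Its strength at each minimiser can be computed exactly.
Descent realises this preference from almost every start, although nearly
all stationary points on a large complete graph fail to be cluster graphs.

Two limitations remain. For $\alpha\neq1$, the explicit iteration is shown
to fail with small probability, and we do not know whether this probability
is zero for small steps. Also, Corollary~\ref{cor:nmf} is informative only
for large $\lambda$, where the initialisation determines the limiting
cliques. It guarantees the structure of the learned rows, and makes no claim
that they recover the components that generated the data.

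\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Proofs}
\label{sec:proofs}

\subsection{Local minimisers and growth}

\begin{lemma}
\label{lem:increment}
Let $u=\one_F+w\in\cC$ and $S_\tau:=\{e:|w(e)|\geq\tau\}$. Then
\[
f(u)-f(\one_F)\geq2\int_0^1\bigl(L(S_\tau)-\tau Q(S_\tau)\bigr)\,d\tau .
\]
Equality holds if $\|w\|_\infty\leq1/2$, if $w\geq0$, or if $w\leq0$.
\end{lemma}

\begin{proof}
The function $\phi_\tau$ is submodular. With $Y=E_\tau(u)$, we therefore
have
\[
\phi_\tau(Y)-\phi_\tau(F)\geq
\bigl[\phi_\tau(Y\cup F)-\phi_\tau(F)\bigr]
+\bigl[\phi_\tau(Y\cap F)-\phi_\tau(F)\bigr].
\]
This is an equality when $Y$ and $F$ are nested, as they are in the three
listed cases. For almost every $\tau$, we have $Y\cup F=F\cup S_\tau$ and
$Y\cap F=F\setminus S_{1-\tau}$. Integrate, and substitute $1-\tau$ for
$\tau$ in the second bracket. The claim follows from \eqref{eq:integral} and
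the identity
\[
\phi_\tau(F\cup S)-\phi_\tau(F)
+\phi_{1-\tau}(F\setminus S)-\phi_{1-\tau}(F)=L(S)-\tau Q(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We begin with (ii). For $0<\tau\leq t$, the set $S_\tau$ is a move. Indeed,
it is non-empty, and if $\cD=\cA$ then $t<1$ forces a unit coordinate of
$\one_F+w$ to lie in $F\setminus S_\tau$. Since $Q(S_\tau)$ is
non-increasing in $\tau$, Chebyshev's integral inequality gives
$2\int_0^t\tau Q(S_\tau)\,d\tau\leq t\int_0^tQ(S_\tau)\,d\tau$. By
Lemma~\ref{lem:increment},
\[
f(\one_F+w)-f(\one_F)\geq
\frac1t\int_0^t\bigl(2tL(S_\tau)-t^2Q(S_\tau)\bigr)\,d\tau\geq\Gamma_F(t).
\]
For a move $S$ and $t\leq1/2$, the perturbation
$w=t(\one_{S\setminus F}-\one_{S\cap F})$ is feasible. It changes $f$ by
exactly $2tL(S)-t^2Q(S)$, so the bound is attained.

For (i), suppose that $v$ takes a value in $(0,1)$. Shift all coordinates
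with that value by a common small amount, of either sign. This stays in
$\cD$ and preserves $\cB(v)$, so $f$ is strictly concave along the shift.
Hence local minimisers are binary, as in \cite{source}.

Every move has $Q(S)>0$. By (ii), $\one_F$ is therefore a local minimiser
exactly when $L(S)>0$ for all moves, and it is then strict. Non-empty
subsets of moves are moves and $L$ is monotone, so it suffices to test
singletons. For $e\notin F$, the value $L(\{e\})$ is zero if $F$ spans $e$
and one otherwise. For $e\in F$, it is zero if $e$ is a coloop of $F$ and
$\alpha$ otherwise. Each singleton $\{e\}$ is a move unless $\cD=\cA$ and
$F=\{e\}$. This gives the stated list.
\end{proof}

\subsection{Complete graphs}

Split a set $S$ into its \emph{outer part} $S\setminus F$ and its
\emph{inner parts}, which are its intersections with the cliques of $F$.
Both $L$ and $Q$ are additive over these parts.

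Suppose that the outer part raises the rank of $F$ by $k-1$. For this part,
\begin{equation}
L=k-1,\qquad Q\leq k-1+\alpha(m_k-k+1),
\label{eq:outer}
\end{equation}
with equality when it consists of all edges between the $k$ largest
components. To prove this, we must show that it has at most $m_k$ edges. It
joins the components into blocks $H$ with $\sum_H(|H|-1)=k-1$. Its size is
at most the sum of $s_is_j$ over pairs in a common block. Suppose that two
blocks $H,H'$ each have at least two members, and that a smallest component
$j$ of $H\cup H'$ lies in $H'$. Replace them by
$(H\cup H')\setminus\{j\}$ and $\{j\}$. This preserves $k$ and increases the
sum by
$(\sum_{i\in H}s_i-s_j)\sum_{i\in H'\setminus\{j\}}s_i>0$. The sum is
therefore largest for one block of $k$ components, and is at most $m_k$.

Suppose next that deleting an inner part from a clique on $s$ vertices
leaves $j+1$ components. The remaining graph has nullity at most
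$\binom{s-1-j}2$, with equality for $K_{s-j}$ together with $j$ isolated
vertices. Hence, for this part,
\begin{equation}
L=\alpha n,\qquad Q=j+\alpha n,\qquad\text{for some integer }n\geq n(s,j).
\label{eq:inner}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
(i) Call $2tL-t^2Q$ the cost. By \eqref{eq:outer}, the least cost of an
outer part with given $k$ is $\mu_k$. If $F$ is a single edge, moves have no
inner part and we are done.

Otherwise, consider a non-empty inner part in a clique of size
$s=s_i\geq3$. Its cost is $\alpha an-jt^2$. If $j=0$, this is at least
$\alpha a$, the cost of a single edge. In general it is at least
$h(j):=\alpha a\,n(s,j)-jt^2$. The increments
\[
h(j+1)-h(j)=\alpha a(s-2-j)-t^2
\]
decrease, so $h(j)\geq\min\{h(1),h(s-2)\}$ for $1\leq j\leq s-2$. If
$h(1)<\alpha a$, all increments with $j\geq1$ are negative, and so
$h(s-2)\leq h(1)$. A non-empty proper subset of the clique thus costs at
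least $\min\{\alpha a,h(s-2)\}$. Here $h(s-2)=\delta_i+t^2$ is the cost of
all edges but one. The whole clique costs $\delta_i$.

Some optimal move therefore has each non-empty inner part equal to one edge,
all edges but one, or all edges of its clique. Deleting a part of the first
type lowers the cost, and is allowed unless that part is the whole move.
Completing a part of the second type lowers the cost, and is allowed unless
the result contains $F$. The remaining possibilities are those in the
formula.

(ii) Let $\Delta_0$ be the least of the listed numbers. If $F'$ and $F$ are
nested and $S$ is their difference, Lemma~\ref{lem:increment} gives
\[
f\bigl((1-t)\one_F+t\one_{F'}\bigr)-f(\one_F)=2tL(S)-t^2Q(S)
\qquad(0\leq t\leq1).
\]
The maximum of this expression is $L(S)^2/Q(S)$. Merging the two largest
components gives the first listed number. Isolating $j$ vertices of the
$i$th clique gives the others. The resulting $\one_{F'}$ is a local
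minimiser unless $j=s_i-2$ and $c'\geq2$. In that case $j=s_i-1$ gives a
smaller number. Hence $\Delta(F)\leq\Delta_0$.

For the converse, we first show that
\begin{equation}
\Delta_0\,Q(S)\leq L(S)^2\quad\text{whenever $F\setminus S$ is a non-empty
flat.}
\label{eq:iso}
\end{equation}
By additivity, it suffices to treat each non-empty part. For the outer part,
$m_k\leq\binom k2s_1s_2$ and $s_1s_2\geq2$, so \eqref{eq:outer} gives
\[
Q\leq(k-1)\bigl(1+\alpha(ks_1s_2/2-1)\bigr)
\leq(k-1)^2\bigl(1+\alpha(s_1s_2-1)\bigr).
\]
For an inner part, $j\geq1$ because $F\setminus S$ is a flat. If $c'=1$,
then also $j\leq s_i-2$, because $F\setminus S$ is non-empty. The ratio
$\alpha^2n^2/(j+\alpha n)$ increases with $n$, so \eqref{eq:inner} proves
\eqref{eq:iso}.

Now take a path in $\cA$ from $\one_F$ to another local minimiser
$\one_{F'}$. For $u\in\cA$, let $\bar u(e)$ be the maximum, over all paths
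in $K_N$ joining the ends of $e$, of the least $u$-weight on the path. The
map $u\mapsto\bar u$ is continuous, preserves $\cA$, and fixes indicators of
flats. It replaces each superlevel set by its closure, which keeps the rank
and does not lower the nullity. By \eqref{eq:integral},
$f(\bar u)\leq f(u)$. We may therefore assume that all superlevel sets along
the path are flats.

With $S_\tau$ as in Lemma~\ref{lem:increment}, the function
$\mathcal L(u):=\int_0^1L(S_\tau)\,d\tau$ is continuous and vanishes at
$\one_F$. If $u$ has a unit coordinate outside $F$, then $c\geq2$ and
$\mathcal L(u)\geq1>\Delta_0$. If $F'\subsetneq F$, then \eqref{eq:iso} and
$L\leq Q$ give $\mathcal L(\one_{F'})=L(F\setminus F')\geq\Delta_0$. In all
cases, the path contains a point $u$ with $\mathcal L(u)=\Delta_0$.

The unit coordinates of this point lie in $F$. Thus
$F\setminus S_\tau=F\cap\{u>1-\tau\}$ is a non-empty flat for
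$0<\tau\leq1$. The function $\Lambda(\tau):=L(S_\tau)$ is non-increasing, so
\[
2\int_0^1\tau\Lambda(\tau)^2\,d\tau
\leq2\int_0^1\Lambda(\tau)\int_0^\tau\Lambda(\tau')\,d\tau'\,d\tau
=\Delta_0^2 .
\]
Lemma~\ref{lem:increment} and \eqref{eq:iso} now give
$f(u)-f(\one_F)\geq2\Delta_0-\Delta_0=\Delta_0$.

Finally, let $\alpha\geq1$, $c\geq2$ and $c'\geq1$. Then $s_1s_2\geq3$, so
the first listed number is at most $1/3$. Since $1\leq j\leq2n(s_i,j)$, the
others are at least $\alpha^2/(2+\alpha)\geq1/3$. If $c'=0$, only the first
number occurs.
\end{proof}

\subsection{Stationary points}

\begin{proof}[Proof of Proposition~\ref{prop:stationary}]
The cone $N_\cD(v)$ contains $N_\cC(v)$, and its vectors vanish on the
fractional coordinates of $v$. By the signs noted after \eqref{eq:subdiff},
$v$ is stationary exactly when some subgradient vanishes on those
coordinates. By \eqref{eq:greedy}, $P(v)$ is the product of the base
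polytopes of the layers. The condition is therefore that each fractional
layer has the constant vector $2\alpha\tau/\omega(\tau)$ in its base
polytope. A constant vector in that polytope must have entries
$\rho_\tau/(\rho_\tau+\nu_\tau)$. Solving for $\tau$ gives the claim.
\end{proof}

\subsection{The flow}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Uniqueness follows from \eqref{eq:hypo}, monotonicity of $N_\cC$, and
Gronwall's inequality.

\emph{Step 1: removing the constraints.}
Put $\psi(v):=\int_0^vd\tau/\omega(\tau)$ and $Z:=\psi(1)\leq1/\kappa_0$.
Define $\Theta$ on $[0,Z]$ by $\Theta(\psi(v))=2\alpha v/\omega(v)$. Then
$\Theta(0)=0$, $\Theta(Z)=1$ and
$\Theta'(\psi(v))=4\alpha/\omega(v)\in[\kappa_0,\kappa_1]$. Extend $\Theta$
continuously to $\R$ with slope $\kappa_0$, and apply it coordinatewise.
Consider
\begin{equation}
\dot y=\Theta(y)-b,\qquad b\in P(y),\qquad y(t)\in\R^E .
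\label{eq:lift}
\end{equation}
The map $P$ is the subdifferential of the finite convex function
$\hat\rho(y):=\max_B\langle\one_B,y\rangle$. A Lipschitz perturbation of the
subgradient flow of such a function has a unique global solution from each
initial point \cite[Ch.~III]{Brezis}. Write $y_e$ for its coordinates. Since
\[
\Theta(y_e)-\Theta(Z)\leq\dot y_e\leq\Theta(y_e)-\Theta(0),
\]
scalar comparison shows that each of the conditions $y_e>Z$, $y_e\geq Z$,
$y_e<0$ and $y_e\leq0$ persists once it holds.

Let $y(0)=\psi(v(0))$. Define $v(t)$ by clipping $y(t)$ to $[0,Z]^E$ and
applying $\psi^{-1}$. By \eqref{eq:greedy}, $P(y)\subseteq P(v)$, so $b$
determines some $G\in\partial f(v)$ through \eqref{eq:subdiff}. At almost
every time, $\dot v=-G$ on the fractional coordinates and $\dot v=0$ on the
others. On the latter, $-G$ has the sign of an outward normal. Hence $v$
solves \eqref{eq:flow}, with $\|\dot v\|_\infty\leq\kappa_1$. Unit
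coordinates stay at one, so $\cA$ is preserved.

Suppose that $E_0=\{e_0\}$ and $v(e_0)=1$. A maximum-weight basis of $M/e_0$
becomes one of $M$ on adding $e_0$, or is already one if $e_0$ is a loop.
Hence the flow for $M/e_0$, extended by $v(e_0)=1$, is the flow for $M$.
Contraction increases neither $m$ nor the rank, so we may assume from now on
that $E_0=\varnothing$.

\emph{Step 2: exponential separation.}
For $b\in P(z)$ and $b'\in P(z')$, we claim that
\begin{equation}
\langle b-b',(z-z')_+\rangle\geq0 .
\label{eq:order}
\end{equation}
The subgradient inequalities give
\[
\hat\rho(z\wedge z')\geq\hat\rho(z)-\langle b,(z-z')_+\rangle,\qquad
\hat\rho(z\vee z')\geq\hat\rho(z')+\langle b',(z-z')_+\rangle .
\]
For $\tau_0$ below all coordinates, \eqref{eq:greedy} gives
$\hat\rho(z)=\tau_0\rho(E)+\int_{\tau_0}^\infty\rho(E_\tau(z))\,d\tau$.
Submodularity of $\rho$ then yields
$\hat\rho(z\wedge z')+\hat\rho(z\vee z')\leq\hat\rho(z)+\hat\rho(z')$, and
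\eqref{eq:order} follows.

Let $y^x$ solve \eqref{eq:lift} from $\psi(v^x)$. Fix $x<x'$ and put
$z(t):=y^x(t)+\kappa_1^{-1}(x'-x)e^{\kappa_0t}\one_E$. Then
$z(0)\leq y^{x'}(0)$, because $\psi'\geq1/\kappa_1$. Also $P(z)=P(y^x)$ and
$\Theta'\geq\kappa_0$, so $\dot z\leq\Theta(z)-b$ for some $b\in P(z)$. By
\eqref{eq:order},
\[
\frac12\frac d{dt}\|(z-y^{x'})_+\|_2^2\leq\kappa_1\|(z-y^{x'})_+\|_2^2 .
\]
Gronwall's inequality gives $z\leq y^{x'}$, that is,
\begin{equation}
y^{x'}_e(t)-y^x_e(t)\geq\kappa_1^{-1}(x'-x)e^{\kappa_0t}
\qquad(e\in E,\ t\geq0).
\label{eq:separation}
\end{equation}

\emph{Step 3: identifying the limit.}
Let $y=y^x$, and suppose that no coordinate of $y(T)$ lies in $[0,Z]$. Put
$F:=\{y(T)>Z\}$. By persistence, $v(t)=\one_F$ for $t\geq T$, and
\[
\{y(t)>Z\}\subseteq F\subseteq\{y(t)\geq0\}\qquad(0\leq t\leq T).
\]
Suppose that $e$ is a coloop of $F$. Whenever $y_e(t)>Z$, it is also a
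coloop of $\{y(t)\geq y_e(t)\}$, so $b(e)=1$ by \eqref{eq:greedy}. At such
times $\dot y_e\leq\kappa_1(y_e-Z)$. Since $y_e(0)<Z$, Gronwall's inequality
for $(y_e-Z)_+$ gives $y_e(T)\leq Z$, a contradiction.

Suppose that $F$ spans some $e\notin F$. Whenever $y_e(t)<0$, the set
$\{y(t)>y_e(t)\}$ spans $e$, so $b(e)=0$ and $\dot y_e\geq\kappa_1y_e$. This
gives $y_e(T)\geq0$, again a contradiction. Thus $F$ is a cyclic flat.

\emph{Step 4: counting exceptions.}
By \eqref{eq:separation}, for each $e$ the set of $x$ with
$y^x_e(T)\in[0,Z]$ is an interval of length at most
$\kappa_1Ze^{-\kappa_0T}\leq e^{-\kappa_0T}/p$. Summing over $e$ proves (i).

Call $x$ exceptional if some coordinate $y^x_e$ stays in $[0,Z]$ for all
time. Each $e$ accounts for at most one exceptional value. Every other $x$
leads in finite time to a cyclic flat $F_x$, and $F_x$ is non-decreasing in
$x$. If $x$ is exceptional because of $e$, and $x'<x<x''$ with $x',x''$ not
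exceptional, then \eqref{eq:separation} gives $e\in F_{x''}\setminus F_{x'}$.
Since $I$ is open, $k$ exceptional values produce a strict chain of $k+1$
flats. Hence $k\leq\rho(E)$, proving (ii).
\end{proof}

\subsection{The greedy iteration}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Put $g_k:=1+2\eta_k$. Before projection, a step sends $v_k$ to
$g_kv_k-2\eta_k\one_{B_k}$. Coordinates equal to zero or one therefore never
change, and projection onto $\cA$ reduces to clipping.

(i) If $E_0=\{e_0\}$, then $e_0$ precedes every fractional coordinate in the
greedy order, so the other coordinates follow the iteration for $M/e_0$.
Circuits of $M/e_0$ are contained in circuits of $M$, and its cocircuits are
cocircuits of $M$. We may thus assume that $E_0=\varnothing$.

Define $y_0=v^x$ and $y_{k+1}=g_ky_k-2\eta_k\one_{B(y_k)}$, where $B(y)$ is
the greedy basis for $y$. Coordinates that are at least one do not decrease,
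and those that are at most zero do not increase. A fractional coordinate has
the same predecessors in the greedy order before and after clipping. By
induction, $v_k$ is the clipping of $y_k$. A common shift leaves the greedy
order unchanged, so
\begin{equation}
y_k^{x'}-y_k^x=(x'-x)\Bigl(\prod_{j<k}g_j\Bigr)\one_E .
\label{eq:shift}
\end{equation}
Step~4 above applies with \eqref{eq:shift} in place of
\eqref{eq:separation} and $[0,1]$ in place of $[0,Z]$. It remains to show
that $F:=\{y_k>1\}$ is a cyclic flat whenever no coordinate of $y_k$ lies in
$[0,1]$.

Let $e\notin F$, and let $j<k$ be the first index with $y_{j+1}(e)<0$. Then
$e\in B(y_j)$ and $g_jy_j(e)<2\eta_j$. The predecessors of $e$ at step $j$
do not span $e$, so they lie in a maximal proper flat avoiding $e$. Its
complement is a cocircuit $D$ whose first element at step $j$ is $e$. At
every step the first element of $D$ is selected, since its predecessors lie
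in the flat $E\setminus D$.

Put $\Sigma_i:=\sum_{e'\in D}(y_i(e'))_+$. If $g_i\max_Dy_i<2\eta_i$, the
first element of $D$ has a negative value after step $i$, and the others
have values below $2\eta_i$. Since $2\eta_i(|D|-1)\leq1$, this gives
$\Sigma_{i+1}<1$. Otherwise the first element stays non-negative, and
$\Sigma_{i+1}\leq g_i\Sigma_i-2\eta_i$. In other words,
$\Sigma_{i+1}-1\leq g_i(\Sigma_i-1)$. The first case holds at $i=j$, so
$\Sigma_i<1$ for all $i>j$. In particular, $D\cap F=\varnothing$. Thus
$E\setminus F$ is a union of cocircuits, and $F$ is a flat.

The complement of $B(y)$ is the greedy basis of the dual matroid for
$\one_E-y$, with the tie-breaking order reversed. Hence $\one_E-y_k$ obeys
the same recursion for the dual. The preceding argument then shows that $F$
is a union of circuits of $M$, so $F$ is cyclic.

(ii) Put $g:=1+2\eta$. Split the vertices into halves of sizes
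$\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $D$ be the cut between
them, so that $|D|=\ell$, and call the other edges internal. Choose
$\zeta>0$ with
\[
1-g^m\zeta>\max\{1/g,\,2\eta/g\}\geq1/2 .
\]
Consider starts whose internal weights exceed $1-\zeta$ and whose cut
weights lie in the interval $\bigl(1/(g(\ell-1)),\,2\eta/g\bigr)$. They form
a non-empty relatively open subset of $\cD$.

One step multiplies $1-v(e)$ by at most $g$. Internal weights of $v_i$
therefore exceed $1-g^i\zeta>1/g$ for $i\leq m$. The last internal edge in
the greedy order closes a triangle, so it is rejected and sent to one. Hence
all internal weights equal one from step $m$ onwards. At the first step,
exactly one cut edge is selected, and it is sent to zero.

Suppose that no cut edge ever reaches one, and let $\Sigma_i$ be the total
cut weight of $v_i$. Then $\Sigma_1>1$. Any step selecting exactly one cut
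edge satisfies
\begin{equation}
\Sigma_{i+1}-1\geq g(\Sigma_i-1).
\label{eq:cut}
\end{equation}
If two cut edges are selected at some step $i<m$, both precede an internal
edge, so their weights exceed $1-g^i\zeta$. They then exceed $1/2$ at step
$m$. Whether or not this happens, $\Sigma_m>1$. From step $m$ onwards,
exactly one cut edge is selected at each step. By \eqref{eq:cut},
$\Sigma_i\to\infty$, which is impossible.

Eventually, then, all internal edges and some cut edge are fixed at one,
while another cut edge is fixed at zero. The support of each accumulation
point is connected and not complete.
\end{proof}

\subsection{Perturbed iterations}

\begin{lemma}
\label{lem:capture}
Let $F$ be a flat and $v\in\cC$. Let $w$ vanish on the coloops of $F$ and
equal $v-\one_F$ elsewhere. Then every $G\in\partial f(v)$ satisfies
\[
\langle G,w\rangle\geq\kappa_0\|w\|_\infty-\kappa_1\|w\|_2^2 .
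\]
\end{lemma}

\begin{proof}
We may assume that $w\neq0$ and $G=\nabla q_B(v)$ with $B\in\cB(v)$. Let $A$
be the union of the circuits in $F$. Coordinatewise computation gives
\[
\langle G,w\rangle\geq2\sum_{e\in B\setminus F}|w(e)|
+2\alpha\sum_{e\in A\setminus B}|w(e)|-\kappa_1\|w\|_2^2 .
\]
It suffices to show that $|w|$ attains its maximum in one of these two sums.
Choose $e$ maximising $|w(e)|$, and put $\tau:=v(e)$.

If $e\notin F$, then $B\cap E_\tau(v)$ spans $e$, so it is not contained in
the flat $F$. Any of its elements outside $F$ will do. If $e\in A$, take a
circuit $C\subseteq A$ through $e$. Its least weight is $\tau$. By
\eqref{eq:greedy}, $B\cap\{v>\tau\}$ spans the elements of $C$ of larger
weight. If $B$ contained all elements of $C$ of weight $\tau$, then
$B\setminus\{e\}$ would span $e\in B$. So one of these elements lies in
$A\setminus B$.
\end{proof}

\begin{example}
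\label{ex:pinned}
On $K_5$, let $F$ consist of $e_0$ and the triangle disjoint from it. Along
the flow, Lemma~\ref{lem:capture} gives
$\frac12\frac d{dt}\|w\|_2^2\leq-\kappa_0\|w\|_\infty+\kappa_1\|w\|_2^2$.
All nearby starts with $v(e_0)=1$ therefore converge to $\one_F$. This point
is terminal, but it is not a local minimiser on $\cA$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Put $\gamma:=\varepsilon/\kappa_1+\kappa_1\sigma$ and
$\theta:=32m\gamma/p$. If $\theta\geq1$, then $\beta\geq|I|$ and there is
nothing to prove. Otherwise set $T:=\kappa_1^{-1}\log(1/\theta)$. By
Theorem~\ref{thm:flow}, outside a set of measure at most
$(m/p)\theta^p=\beta$, the flow $u$ from $v^x$ rests at a terminal point
$\one_F$ from time $T$. Fix such an $x$.

If $\cD=\cA$, then $v_k$ has a unit coordinate, at which $G_k\leq0$. The
largest coordinate before projection is therefore at least
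$1-\eta_k\varepsilon$. By changing one entry of $\xi_k$, we may assume that
the projection is clipping and that
$\|\xi_k\|_\infty\leq2\varepsilon\leq\kappa_1$.

\emph{Tracking the flow.}
Put $t_k:=\sum_{j<k}\eta_j$. For $t_k\leq t<t_{k+1}$, let
\[
\tilde v(t):=v_k-(t-t_k)(G_k+\xi_k),\qquad d(t):=\|\tilde v(t)-u(t)\|_2 .
\]
Clipping is non-expansive, so $d$ can only jump downwards. We have
\[
\|\tilde v-v_k\|_2\leq2\kappa_1\sqrt m\,\eta_k,\qquad
\|G_k+\dot u\|_2\leq2\kappa_1\sqrt m,\qquad
\|v_k-u\|_2^2\leq d^2+4\kappa_1m\eta_k,
\]
where the last bound uses $\|v_k-u\|_2\leq\sqrt m$. By \eqref{eq:hypo} and
the definition of $N_\cC(u)$, we also have
$\langle v_k-u,-G_k-\dot u\rangle\leq\kappa_1\|v_k-u\|_2^2$. Hence, almost
everywhere,
\[
\tfrac12(d^2)'\leq\kappa_1d^2+2\varepsilon\sqrt m\,d+8\kappa_1^2m\eta_k .
\]
Let $H$ be the supremum of $e^{-\kappa_1t}d(t)$ on a bounded interval
starting at zero. Multiplying by $2e^{-2\kappa_1t}$ and integrating gives
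$H^2\leq(4\varepsilon\sqrt m/\kappa_1)H+16\kappa_1^2m\sigma^2$. Therefore
$H\leq4\sqrt m\,\gamma$.

Let $k_0$ be the first index with $t_{k_0}\geq T$. Then
$t_{k_0}\leq T+\sigma$ and $e^{\kappa_1\sigma}\leq e^\gamma\leq2$, so
\[
\|v_{k_0}-\one_F\|_2\leq\frac{8\sqrt m\,\gamma}\theta=\frac R2,
\qquad\text{where }R:=\frac p{2\sqrt m}.
\]

\emph{Capture.}
Define $w_k$ from $v_k$ as in Lemma~\ref{lem:capture}. We have
$\kappa_1R=\kappa_0/(2\sqrt m)$ and
$2\varepsilon\sqrt m\leq\kappa_0/(16\sqrt m)$. Whenever $\|w_k\|_2\leq R$,
the lemma therefore gives
$\langle G_k+\xi_k,w_k\rangle\geq\kappa_0\|w_k\|_2/(4\sqrt m)$. Clipping
acts coordinatewise, so in that case
\[
\|w_{k+1}\|_2^2\leq\|w_k\|_2^2-\frac{\kappa_0}{2\sqrt m}\eta_k\|w_k\|_2
+4\kappa_1^2m\eta_k^2 .
\]
The last terms sum to at most $4m\gamma^2\leq R^2/4$. By induction,
$\|w_k\|_2\leq R$ for all $k\geq k_0$. The same inequality shows that
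$\|w_k\|_2$ converges and that $\sum_k\eta_k\|w_k\|_2<\infty$. Since
$\sum_k\eta_k=\infty$, the limit is zero.

The flat $F$ has at most one coloop, and deleting a coloop from a flat
leaves a flat. This proves the assertion about supports.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nmf}]
Write $h:=\eta_k/\lambda$ for the current step. Since
$1\leq\|V_j\|_2^2\leq m$, the number $\pi:=2h\|V_j\|_2^2$ lies in $[0,1]$.
The updated coefficient satisfies
\[
\Bigl[W_{ij}-2h\Bigl(\sum_lW_{il}\langle V_l,V_j\rangle
-\langle X_i,V_j\rangle\Bigr)\Bigr]_+
\leq(1-\pi)W_{ij}+\pi\|X_i\|_2 ,
\]
because all terms of the sum are non-negative. Hence $0\leq W_{ij}\leq U_i$
throughout. Each entry in row $i$ of $WV-X$ then has modulus at most $rU_i$.
The entries of $2\lambda^{-1}W^\top(WV-X)$ thus have modulus at most
$\varepsilon$. Every row of $V$ therefore obeys \eqref{eq:iteration} with
$\|\xi_k\|_\infty\leq\varepsilon$. The exceptional set in
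Theorem~\ref{thm:robust} does not depend on the errors, so a union bound
over the rows completes the proof.
\end{proof}

\end{document}
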